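# Smooth Convex Optimization using Predefined Query Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional-preference oracle tells whether a function decreases at a given point along a given direction. When the directions can be chosen freely, a smooth convex function on $\mathbb R^n$ can be minimized to $\ell$ bits of accuracy with $\mathrm{poly}(n,\ell)$ queries. We determine the sample complexity when the directions must come from a list of $N$ vectors that is fixed in advance. A list of only $O(n\ell)$ directions admits a deterministic algorithm with $n^2\ell^{O(\log\ell)}$ queries. This quasi-polynomial growth is necessary for every list of polynomial size, even for randomized algorithms that see all $N$ signs at each point. More generally, the optimal exponent of $\ell$ is $\log_2(\ell/\log_2N)$, up to a factor of two and lower-order terms. In particular, $\varepsilon^{-\gamma}$ directions give polynomial sample complexity at accuracy $\varepsilon$ for every fixed $\gamma>0$, whereas $\varepsilon^{-o(1)}$ directions never do.

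## 1 Introduction

A person who cannot state her utility function can often say whether a small change would be an improvement. Karabag, Neary, and Topcu (2021) modeled such feedback by the *directional-preference oracle*, which returns the sign of a directional derivative. They showed that it suffices for minimizing a smooth convex function at a linear rate, with polynomial dependence on the dimension. Their algorithm computes new directions as it runs. In many settings, however, the possible questions are fixed beforehand: a survey has a menu of trade-offs, and a sensor or a quantizer has a fixed set of sign measurements. Karabag et al. contrast their algorithm with methods of this kind, which are limited to linear objectives or converge sublinearly. This leaves open how much of the difference is caused by fixing the directions.

We consider the minimization of a smooth convex function on $\mathbb R^n$ when every query direction must belong to a *dictionary* of $N$ vectors. The dictionary may depend on the parameters of the problem, but not on the function. Let $\ell$ be the number of bits of accuracy. To our knowledge, all earlier worst-case guarantees in this model are exponential either in $n$ or in $\ell$.

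We give a dictionary of $O(n\ell)$ directions and an algorithm that uses it to find a near-optimal point with $n^2\ell^{O(\log\ell)}$ queries. All the directions are nearly parallel. The algorithm treats about $\log\ell$ partial derivatives as analog registers, which it sets by bisection. Each register roughly squares the number of directions that can be tested.

We also prove that no dictionary does substantially better. If $n>\log\ell$ and $(n\ell)^2\le N\le2^{c\ell}$, then the sample complexity $Q(N)$ of the best dictionary of size $N$ satisfies
$$\ell^{\,m-3\log m-O(1)}\;\le\;Q(N)\;\le\;n^2\,\ell^{\,2m+O(1)},\qquad m=\log\frac{\ell}{\log N}.$$
The lower bound holds for exact signs and arbitrary real directions, however close to each other they are.

**Related work.** With freely chosen directions, the $\tilde O(n^4)$ bound of Karabag et al. has been improved to $\tilde O(n^2)$, both for signs of directional derivatives (Basu et al. 2023) and for comparisons (Zhang and Li 2024). Basu, Kerger, and Molinaro (2025) prove a quadratic lower bound for the corresponding feasibility problem. Richtárik and Mahran (2026) give a near-optimal accelerated comparison method.

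Predefined directions were used by Qian, Gao, and Jagadish (2015) for linear utilities. SignSGD (Bernstein et al. 2018) uses the coordinate directions, and Magnússon et al. (2018) study gradient methods with a fixed set of quantized directions. The guarantees of these gradient methods are polynomial in $1/\varepsilon$ or in a condition number. Anikin et al. (2026) identify classes of functions on which coordinate signs allow a box to be halved at each step, and prove a logarithmic lower bound.

Several of our ingredients have precedents. Nested bisection with increasing inner precision is used for fixed points, for example by Fearnley et al. (2020). Applied to all coordinates, it costs at least $\ell^n$ queries. Our squaring step is an oracle version of Fourier–Motzkin elimination, and it resembles the use of lifting by Ben-Tal and Nemirovski (2001). The outer loop of our algorithm combines the gradient estimator of Zhang and Li (2024) with the candidate comparison of Karabag et al. In the lower bound, forcing a new inner search at each step of an outer search follows the idea of the herringbone instances of Etessami et al. (2020). Local smoothing of a hard nonsmooth function appears in Guzmán and Nemirovski (2015).

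The proofs are in the supplementary material that follows the references.

## 2 Preliminaries

Logarithms are to base two, $\|\cdot\|$ is the Euclidean norm, and $e_1,e_2,\dots$ are the coordinate vectors. The letters $c,C$ denote positive universal constants whose values may change. $\mathrm{Proj}_E$ is the orthogonal projection onto a subspace $E$, and $A-A=\{a'-a:a,a'\in A\}$.

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. A point $x$ is *$\varepsilon$-optimal* if $f(x)\le\min f+\varepsilon$. We use the following standard facts.

* **Co-coercivity.** If $h$ is convex and $1$-smooth, then $\|\nabla h(x)-\nabla h(x')\|^2\le\langle\nabla h(x)-\nabla h(x'),x-x'\rangle$.
* **Partial minimization.** If $h(t,y)$ is convex, $1$-smooth, and coercive, then so is $\bar h(y)=\min_th(t,y)$. Every minimizer $t^*$ satisfies $\nabla h(t^*,y)=(0,\nabla\bar h(y))$.
* **Grünbaum's (1960) theorem.** A halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
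* **The Poincaré–Miranda theorem.** A continuous map $\Phi:[-1,1]^r\to\mathbb R^r$ has a zero if $s_i\Phi_i(s)\ge0$ whenever $|s_i|=1$.

## 3 Optimization using a dictionary of directions

Fix $n\ge2$ and $0<\varepsilon\le\beta R^2$. Let $\mathcal F$ be the class of $\beta$-smooth convex functions $f:\mathbb R^n\to\mathbb R$ that attain their minimum and whose $\varepsilon$-optimal points all have norm at most $R$. We define
$$\ell=\log(n\beta R^2/\varepsilon).$$

### 3.1 The restricted directional-preference oracle

The oracle $\psi^{DP}(x,d)$ returns $-1$ if $\langle\nabla f(x),d\rangle<0$ and $1$ otherwise. A *dictionary* is a finite set $D\subset\mathbb R^n$ determined by $n,\beta,R,\varepsilon$. An algorithm may query any point $x\in\mathbb R^n$, but only directions $d\in D$.

We let $Q(N)$ be the least $T$ with the following property. For some dictionary with $|D|\le N$, some randomized algorithm makes at most $T$ queries and, for every $f\in\mathcal F$, returns an $\varepsilon$-optimal point with probability at least $2/3$.

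### 3.2 Nested bisection with nearly parallel directions

In this section we rescale so that $\beta=R=1$ and $\min f=0$. Call a function *admissible* if it is convex and $1$-smooth, has minimum $0$, and has all its $\varepsilon$-optimal points in the unit ball. Partial minimization preserves admissibility.

An *$\alpha$-test* for $h$, with radius $\rho$ and direction set $U$, takes a point $\|y\|\le\rho$ and a direction $u\in U$. It returns $s\in\{-1,1\}$ such that $s\langle\nabla h(y),u\rangle\ge-\alpha$.

Suppose that we can test $h(t,y)$ along $(1,\theta a)$ and $(1,\theta a')$, where $\theta$ is tiny. By bisection on $t$ we find a point at which
$$\partial_th\approx-\theta\langle\nabla_yh,a\rangle.$$
The partial derivative $\partial_th$ now stores the number $\langle\nabla_yh,a\rangle$. One test along $(1,\theta a')$ therefore gives the sign of $\langle\nabla_yh,a'-a\rangle$. Since $\partial_th$ is tiny, $\nabla_yh$ is close to $\nabla\bar h(y)$ for every choice of $a$. We have thus tested $\bar h$ along the new direction $a'-a$.

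**Lemma 1.** *Let $h$ be admissible on $\mathbb R\times\mathbb R^p$, and let $A\subset\mathbb R^p$ be a nonempty set of vectors of norm at most $2$. For $\rho\ge1$ and $0<\alpha\le1$, set*
$$\rho'=20\rho^2/\varepsilon,\qquad\theta=\big(\alpha/(13\rho')\big)^2,\qquad\alpha'=\theta\alpha/8.\tag{1}$$
*Suppose that we have an $\alpha'$-test for $h$ with radius $\rho'$ and direction set $\{1\}\times\theta A$. Then $\lceil\log(\rho'/\alpha')\rceil+1$ calls to it suffice for each of the following tasks.*

1. *Perform an $\alpha$-test for $\bar h$ with radius $\rho$ and direction set $A-A$.*
2. *Given $\|y\|\le\rho$, find $t$ with $\|(t,y)\|\le\rho'$ and $h(t,y)\le\bar h(y)+\alpha$.*

The next lemma identifies the directions that we ultimately need. It is an error-tolerant version of known cutting-plane methods.

**Lemma 2.** *Let $h$ be admissible on $\mathbb R^p$, where $1\le p<n$. Let $b_0=\lceil C_0\ell\rceil$ for a sufficiently large universal $C_0$, and let $\alpha=2^{-b_0}$. Suppose that we have an $\alpha$-test for $h$ with radius $\sqrt n$ and directions*
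$$se_i-s'e_j,\qquad s,s'\in\alpha\mathbb Z\cap[-\tfrac14,\tfrac14].$$
*Then $O(n^2\ell^3)$ calls suffice to find $y\in[-1,1]^p$ with $h(y)\le\varepsilon/2$.*

#### The dictionary

Fix the number $k$ of registers, where $1\le k<n$. Let $f_j$ be the function obtained by minimizing $f$ over its first $j$ coordinates. Set $\rho_k=\sqrt n$ and $\alpha_k=2^{-b_0}$. For $j=k,\dots,1$, obtain $(\rho_{j-1},\theta_j,\alpha_{j-1})$ from $(\rho_j,\alpha_j)$ by (1).

A *$b$-cube* is a set
$$\Big\{v_0+\sum_{i\in I}v_i:\ I\subseteq\{1,\dots,b\}\Big\}\qquad\text{with}\qquad\sum_{i=0}^b\|v_i\|\le2.$$
For even $b$, it equals $P-P'$ for two $(b/2)$-cubes, which we call its *halves*. The cube $P$ has base $v_0$ and generators $v_1,\dots,v_{b/2}$. The cube $P'$ has base $0$ and generators $-v_{b/2+1},\dots,-v_b$. If $P$ is a $b$-cube and $\theta\le1/2$, then $\{1\}\times\theta P$ is also a $b$-cube.

Let $b$ be the least multiple of $2^{k-1}$ with $b\ge b_0$. Let $A_k\subset\mathbb R^{n-k}$ be the union over $i$ of the $b$-cubes with base $-e_i/2$ and generators $2^{-1}e_i,\dots,2^{-b}e_i$. Then $A_k-A_k$ contains all the directions of Lemma 2. For $j=k,\dots,2$, let $A_{j-1}$ be the union of the halves of the cubes that form $\{1\}\times\theta_jA_j$. By construction,
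$$\{1\}\times\theta_jA_j\subseteq A_{j-1}-A_{j-1}.\tag{2}$$
The dictionary is $D=\{1\}\times\theta_1A_1$. Each step doubles the number of cubes but halves the number of generators in each.

#### The algorithm

> **Function** $\mathrm{Balance}_j(y,a)$
> 1. Set $t^-=-\rho_{j-1}/2$ and $t^+=\rho_{j-1}/2$.
> 2. While $t^+-t^->\alpha_{j-1}$, let $t=(t^-+t^+)/2$. Set $t^+=t$ if $\mathrm{Test}_{j-1}((t,y),(1,\theta_ja))=1$, and set $t^-=t$ otherwise.
> 3. Return $t^-$.

> **Function** $\mathrm{Test}_j(y,u)$
> 1. If $j=0$, return $\psi^{DP}(y,u)$.
> 2. Write $u=a'-a$ with $a,a'\in A_j$, and set $t=\mathrm{Balance}_j(y,a)$.
> 3. Return $\mathrm{Test}_{j-1}((t,y),(1,\theta_ja'))$.

> **Algorithm 1** Optimization with $k$ registers
> 1. Apply the method of Lemma 2 to $f_k$ using $\mathrm{Test}_k$. Let $y$ be its output.
> 2. For $j=k,\dots,1$, pick any $a\in A_j$ and replace $y$ by $(\mathrm{Balance}_j(y,a),y)$.
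> 3. Return $y$.

**Theorem 1.** *For every $1\le k<n$, the dictionary $D$ has at most $n\,2^{k+C\ell/2^k}$ directions. For every $f\in\mathcal F$, Algorithm 1 returns an $\varepsilon$-optimal point after at most*
$$n^2\ell^3\big(C\,3^{k/2}\ell\big)^k$$
*queries, all with directions in $D$.*

For a fixed $\gamma>0$, a constant number $k=\log(1/\gamma)+O(1)$ of registers gives polynomial sample complexity with $O_\gamma(n2^{\gamma\ell})$ directions. The choice $k=\lceil\log\ell\rceil$ gives $n^2\ell^{O(\log\ell)}$ queries with $O(n\ell)$ directions.

If $n$ is too small for these choices, we take $k=n-1$. The outer problem is then one-dimensional and needs only the direction $e_1/4$. Hence $b=2^k$ suffices and $|D|\le2^n$. Both conclusions therefore hold in every dimension.

## 4 A lower bound for every dictionary

Algorithm 1 shows that exact signs carry much more information than the angular resolution of the dictionary suggests. An algorithm can locate the surfaces $\langle\nabla f,d\rangle=0$ to arbitrary precision and compare their positions. A lower bound must therefore make these surfaces exactly independent of the information that it hides.

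The construction has three steps.

1. We build a nonsmooth convex function with $k$ nested random valleys. The walls of each valley are much steeper than those of the next. The position of a valley changes unpredictably as the later coordinates move.
2. We replace the value at $x$ by the minimum over a small zonotope centered at $x$, whose edge directions include the dictionary. The optimal face then determines the signs of the directional derivatives. As in linear programming, small changes of the objective leave this face unchanged, so the later valleys are invisible.
3. We smooth the function by averaging over a much smaller ball. Averaging preserves the signs provided that opposite signs never occur in the same ball. To ensure this for nearly dependent directions, we add $k$ rounds of Fourier–Motzkin differences to the zonotope.

The last step produces about $N^{2^k}$ edges and consumes about $2^k\log N$ bits of accuracy. This is the same squaring that Algorithm 1 exploits.

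**Theorem 2.** *Let $2\le k\le n\le N$, and suppose that $\ell\ge Ck^22^k\log N$. Let $D\subset\mathbb R^n$ be any set of at most $N$ vectors. Consider a randomized algorithm that queries fewer than $(c\ell/k)^k$ points and, at each point $x$, receives $\operatorname{sign}\langle\nabla f(x),d\rangle\in\{-1,0,1\}$ for all $d\in D$. Then there is a $\beta R$-Lipschitz function $f\in\mathcal F$ for which the algorithm returns an $\varepsilon$-optimal point with probability at most $1/10$.*

Together, the two theorems give the trade-off between directions and queries.

**Corollary 1.** *Suppose that $n>\log\ell$ and $(n\ell)^2\le N\le2^{c\ell}$. Let $m=\log(\ell/\log N)$. Then*
$$\ell^{\,m-3\log m-C}\;\le\;Q(N)\;\le\;n^2\ell^{\,2m+C}.$$

When $n$ and $N$ are in this range and polynomial in $\ell$, the sample complexity is $\ell^{\Theta(\log\ell)}$. When $m\to\infty$ and $m=o(\log\ell)$, the sharper bound of Theorem 1 shows that the optimal exponent is $(1+o(1))m$, apart from the factor $n^2$. Finally, if $\log N=o(\ell)$, then Theorem 2 gives $\Omega_n(\ell^n)$ in each fixed dimension $n$. No bound polynomial in both $n$ and $\ell$ is then possible.

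## 5 Discussion

Fixing the query directions in advance has a quasi-polynomial price. A dictionary of nearly linear size achieves this price, and only a dictionary of size $\varepsilon^{-\Omega(1)}$ avoids it.

Our results concern sample complexity with an exact oracle. Algorithm 1 uses extremely close directions and does not tolerate a fixed level of error in the derivatives. It also needs a bounded set of $\varepsilon$-optimal points, and it queries points far outside that set. The lower bound applies directly to the compact-domain setting of Karabag et al., with the ball of radius $2R$ as the domain. We do not know whether the upper bound holds when the queries must stay in that domain. The exact constant in the exponent for dictionaries of polynomial size also remains open.

---

# Supplementary Material: Proofs for the technical results

## A Proof of Theorem 1

**Proof of Lemma 1.** Let $r=\rho'/2=10\rho^2/\varepsilon\ge10$, and let $x^*$ minimize $h$. Fix $\|y\|\le\rho$. For $|t|\le r$ we have $\|(t,y)\|\le2r-1$, and hence $\|\nabla h(t,y)\|\le2r$.

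Points at distance more than $2$ from $x^*$ are not $\varepsilon$-optimal. By convexity they satisfy $h(x)\ge\varepsilon\|x-x^*\|/2$. Thus $h(\pm r,y)\ge\varepsilon(r-1)/2$, whereas $h(0,y)\le(\rho+1)^2/2\le\varepsilon r/5$. Convexity in $t$ gives
$$\partial_th(r,y)\ge\varepsilon/4,\qquad\partial_th(-r,y)\le-\varepsilon/4.$$
In particular, $h(\cdot,y)$ has a minimizer $t^*\in[-r,r]$.

For $a\in A$, let $g(t)=\langle\nabla h(t,y),(1,\theta a)\rangle$. This function is $2$-Lipschitz. On $[-r,r]$ it differs from $\partial_th$ by at most $4\theta r<\varepsilon/4$, so $g(-r)<0<g(r)$. Bisection with the $\alpha'$-test maintains an interval $[t^-,t^+]$ with $g(t^-)\le\alpha'$ and $g(t^+)\ge-\alpha'$. After $\lceil\log(\rho'/\alpha')\rceil$ calls its length is at most $\alpha'$. The point $t=t^-$ then satisfies
$$|g(t)|\le3\alpha',\qquad|\partial_th(t,y)|\le4\theta r+3\alpha'\le5\theta r.$$
Consequently, $\partial_th(t,y)(t-t^*)\le10\theta r^2\le(\alpha/8)^2$. By convexity $h(t,y)\le\bar h(y)+\alpha$, which proves the second claim. Co-coercivity gives
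$$\|\nabla_yh(t,y)-\nabla\bar h(y)\|\le\alpha/8.$$

Now let $s$ be the answer of the test at $(t,y)$ along $(1,\theta a')$. Since
$$\langle\nabla h(t,y),(1,\theta a')\rangle=g(t)+\theta\langle\nabla_yh(t,y),a'-a\rangle,$$
we have $s\langle\nabla_yh(t,y),a'-a\rangle\ge-4\alpha'/\theta=-\alpha/2$. As $\|a'-a\|\le4$, it follows that $s\langle\nabla\bar h(y),a'-a\rangle\ge-\alpha$. ∎

**Proof of Lemma 2.** Let $W=[-1,1]^p$ and $\Delta=4\alpha$. On $W$ we have $\|\nabla h\|\le\sqrt p+1\le n$. Multiplying the directions by $4$ gives a $\Delta$-test for $se_i-s'e_j$, where $s,s'\in\Delta\mathbb Z\cap[-1,1]$.

*Finding a cut.* Fix $y\in W$ and write $G=\nabla h(y)$. Test each $e_i$ to obtain signs $s_i$ with $s_iG_i\ge-\Delta$. A sequential knockout using the directions $s_ie_i-s_je_j$ finds an index $i^*$ such that $\mu=s_{i^*}G_{i^*}$ satisfies
$$\mu\ge\|G\|_\infty-(p+2)\Delta.$$
For each $i$, bisect $t\in[-1,1]$ using the directions $e_i-ts_{i^*}e_{i^*}$. This maintains
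$$t^-\mu-(p+2)\Delta\le G_i\le t^+\mu+(p+2)\Delta.$$
Stop when $t^+-t^-=\Delta$, and set $v_i=t^-$. Since $-\Delta\le\mu\le n$, we obtain $\|G-\max(\mu,0)v\|_\infty\le3n\Delta$. If $p=1$, the choice $v=s_1$ already has this property. By convexity,
$$y'\in W,\ \langle v,y'-y\rangle\ge0\quad\Longrightarrow\quad h(y')\ge h(y)-\zeta,\qquad\text{where }\zeta=6n^2\Delta.\tag{3}$$
Finding $v$ takes $O(n\ell)$ calls.

*Finding candidates.* Starting from $W$, repeatedly compute $v$ at the centroid $y$ of the current body and keep the part where $\langle v,y'-y\rangle\le0$. If $v=0$, then (3) gives $h(y)\le\zeta$ and we stop.

Let $y^*$ minimize $h$. By smoothness, $h\le\varepsilon/8$ on $y^*+\frac{\varepsilon}{4n}(W-y^*)$. By Grünbaum's theorem, a point of this set is discarded within $H=O(n\ell)$ cuts. By (3), one of the $H$ centroids has value at most $\varepsilon/8+\zeta$.

*Merging candidates.* Bisect the segment between two candidates. At its midpoint $y$, compute $v$ and discard a half on which $\langle v,y'-y\rangle\ge0$, retaining $y$. By (3), this raises the minimum over the segment by at most $\zeta$. After $H'=O(\ell)$ steps, $h$ varies by at most $\varepsilon/(8H)$ on the remaining segment. Replace the two candidates by any point of that segment.

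After at most $H$ merges a single point remains. Its value is at most $\varepsilon/4+(HH'+1)\zeta$. The numbers $H,H'$ do not depend on $C_0$, and both $n$ and $1/\varepsilon$ are at most $2^\ell$. The value is therefore at most $\varepsilon/2$ for large $C_0$. The total number of calls is $O(HH'n\ell)=O(n^2\ell^3)$. ∎

**Proof of Theorem 1.** The set $A_1$ is a union of $(n-k)2^{k-1}$ cubes, each with $\lceil b_0/2^{k-1}\rceil$ generators. Hence $|D|\le n2^{k+2b_0/2^k}$.

The function $\mathrm{Test}_0$ is an exact test for $f$ with direction set $D$. By induction, Lemma 1 and (2) show that $\mathrm{Test}_j$ is an $\alpha_j$-test for $f_j$ with radius $\rho_j$ and direction set $A_j-A_j$. By Lemma 2, Step 1 of the algorithm returns $y$ with $f_k(y)\le\varepsilon/2$ and $\|y\|\le\rho_k$. By the second part of Lemma 1, Step 2 stays within the required radii and increases the value by at most $\sum_j\alpha_j\le2\alpha_k\le\varepsilon/2$.

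It remains to count the queries. From (1),
$$\log\frac{20\rho_{j-1}}\varepsilon=2\log\frac{20\rho_j}\varepsilon,\qquad\log\frac1{\alpha_{j-1}}=3\log\frac1{\alpha_j}+2\log\rho_{j-1}+O(1).$$
Thus $\log\rho_j=O(2^{k-j}\ell)$ and $\log(1/\alpha_j)=O(3^{k-j}\ell)$. A call at level $j$ makes at most $C3^{k-j}\ell$ calls at level $j-1$. A call at any level therefore makes at most $(C3^{k/2}\ell)^k$ oracle queries. Algorithm 1 makes $O(n^2\ell^3)+k$ such calls. ∎

## B Proof of Theorem 2

Fix $D,n,N,k$ as in the theorem. The notation of this section is independent of Section A.

### B.1 A zonotope and coordinates adapted to the dictionary

For a finite set $\Gamma\subset\mathbb R^n$, let
$$Z=\Big\{\sum_{d\in\Gamma}\lambda_dd:\ |\lambda_d|\le1\Big\}.$$
A point $\sum\lambda_dd$ minimizes $\langle g,\cdot\rangle$ on $Z$ if and only if $\lambda_d=-\operatorname{sign}\langle g,d\rangle$ whenever $\langle g,d\rangle\ne0$. The set of minimizers therefore depends only on these signs. A *$\Gamma$-subspace* is a subspace spanned by vectors of $\Gamma$.

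**Lemma 3.** *Let $B=(5n)^kN^{2^{k+1}-2}$. There is a set $\Gamma$ that contains a nonzero multiple of every nonzero $d\in D$, satisfies $|\Gamma|\le B$ and $\operatorname{diam}Z\le B$, and has the following property.*

*Let $z$ and $z'$ minimize $\langle g,\cdot\rangle$ and $\langle g',\cdot\rangle$ on $Z$, and suppose that $\langle g,d\rangle\langle g',d\rangle<0$ for some $d\in D$. Then either $\|z-z'\|\ge1$, or some $k$-dimensional $\Gamma$-subspace $E$ satisfies*
$$\|\mathrm{Proj}_Eg\|\le B\langle g,z'-z\rangle.$$

*Proof.* Let $N_r=N^{2^{r-1}}$ and $D_1=D\setminus\{0\}$. At stage $r=1,\dots,k$, the set $D_r$ consists of at most $N_r$ nonzero vectors in $V_r=\{a_1,\dots,a_{r-1}\}^\perp$. Choose a unit vector $a_r\in V_r$ with
$$|\langle a_r,d\rangle|\ge\|d\|/(2nN_r)\qquad\text{for all }d\in D_r.$$
Such a vector exists by a union bound, since a random unit vector $a\in V_r$ has $|\langle a,d\rangle|<t\|d\|$ with probability at most $t\sqrt n$. Rescale the vectors of $D_r$ so that $\langle a_r,d\rangle=1$. Then $1\le\|d\|\le2nN_r$. Let $D_{r+1}$ consist of their nonzero pairwise differences.

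Set $w_1=1$ and $w_{r+1}=5nN_r^2w_r$, so that $w_{k+1}=B$. Let $\Gamma=\bigcup_{r\le k}w_rD_r$. The zonotope generated by $w_rD_r$ has diameter at most $4nN_r^2w_r$. By induction, the stages up to $r$ together generate a zonotope of diameter at most $w_{r+1}-1$. This gives $\operatorname{diam}Z\le B$, and also $|\Gamma|\le\sum_{r\le k}N_r\le B$.

Call stage $r$ *split* if $\langle g,d\rangle\langle g',d\rangle<0$ for some $d\in D_r$. Stage $1$ is split, so there are two cases.

**Case 1: some stage $r<k$ is split and stage $r+1$ is not.** By symmetry, assume that $\langle g,d\rangle>0>\langle g',d\rangle$ with $d\in D_r$. For $e\in D_r$, let $\lambda_e,\lambda'_e$ be the coefficients of $w_re$ in $z,z'$.

If $\langle g',e\rangle<0$, then $\lambda'_e=1$. Otherwise $\langle g',e-d\rangle>0$. Since stage $r+1$ is not split, $\langle g,e-d\rangle\ge0$, so $\langle g,e\rangle>0$ and $\lambda_e=-1$. In both situations $\lambda'_e\ge\lambda_e$, and moreover $\lambda'_d-\lambda_d=2$.

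Stage $r$ thus contributes at least $2w_r$ to $\langle a_r,z'-z\rangle$. The later stages contribute zero, and the earlier ones contribute at most $w_r-1$ in absolute value. Hence $\|z-z'\|\ge1$.

**Case 2: all $k$ stages are split.** Choose witnesses $d_r\in D_r$. Every term of
$$\langle g,z'-z\rangle=\sum_{d\in\Gamma}(\lambda'_d-\lambda_d)\langle g,d\rangle$$
is nonnegative, and the term of $w_rd_r$ equals $2w_r|\langle g,d_r\rangle|$. Hence $|\langle g,d_r\rangle|\le\langle g,z'-z\rangle$.

Since $\langle a_r,d_r\rangle=1$ and $\langle a_r,d_i\rangle=0$ for $i>r$, the witnesses span a $k$-dimensional subspace $E$. If $x=\sum c_rd_r$ is a unit vector, then pairing it with $a_r$ gives $|c_r|\le1+\sum_{i<r}|c_i|\|d_i\|$. By induction,
$$\sum_r|c_r|\le1+\sum_r|c_r|\|d_r\|\le\prod_r(1+\|d_r\|)\le B.$$
Thus $|\langle g,x\rangle|\le B\langle g,z'-z\rangle$ for every unit vector $x\in E$. ∎

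**Lemma 4.** *There are a $k\times n$ matrix $S$ with $\|S\|\le1$ and a number $K\ge1$ with $\log K=O(k^22^k\log N)$ such that:*

1. *If $1\le r\le k$ and $x$ lies in an $r$-dimensional $\Gamma$-subspace, then*
$$\|x\|/K\le\|Sx\|_\infty=\max_{i\le r}|(Sx)_i|.$$
2. *Every $y\in\mathbb R^k$ equals $Sx$ for some $x$ with $\|x\|\le K\|y\|_\infty$.*

*Proof.* Let $G$ be a $k\times n$ standard Gaussian matrix. Consider the $\Gamma$-subspaces of dimension $1,\dots,k$, together with $\operatorname{span}(e_1,\dots,e_k)$. There are at most $2B^k$ of them.

On such a subspace of dimension $r$, the first $r$ rows of $G$ act as an $r\times r$ Gaussian matrix. If its least singular value is at most $t$, then one of its columns is within $t\sqrt r$ of the span of the others. This has probability at most $r^{3/2}t$. Take $t=1/(8k^{3/2}B^k)$. By a union bound and Markov's inequality, there is a choice of $G$ for which all these singular values exceed $t$ and $\|G\|\le2n$.

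Let $\kappa=t/(2n\sqrt k)$, $S=\operatorname{diag}(\kappa,\dots,\kappa^k)G$, and $K=\kappa^{-k-1}$. For $x$ in one of the subspaces,
$$\max_{i\le r}|(Gx)_i|\ge t\|x\|/\sqrt k=2n\kappa\|x\|.$$
Hence $\max_{i\le r}|(Sx)_i|\ge2n\kappa^{r+1}\|x\|$. This is at least $\|x\|/K$, and it is at least $|(Sx)_l|$ for every $l>r$. The second claim follows by applying this bound to $\operatorname{span}(e_1,\dots,e_k)$. ∎

### B.2 The hard functions

Let $M\ge1$ be an integer to be chosen later. For $j=1,\dots,k$, set
$$\omega=16000\,k^23^kM9^M,\qquad\delta_j=\omega^{j-k},\qquad L_j=20k\delta_j,\qquad\eta_j=\frac{\delta_j}{10k\,3^k9^M}.$$
These satisfy $\eta_{j+1}=80ML_j$.

Let $X_j(v)$, for $v\in\mathbb Z^{k-j}$, be independent and uniform on $[-1,1]$. An *instance* is a choice of their values. For $y\in\mathbb R^k$, write $y_{>j}=(y_{j+1},\dots,y_k)$ and define
$$\xi_j(y)=\delta_j\,\mathbb E_\Theta\,X_j\big(\lfloor y_{>j}/L_j+\Theta\rfloor\big).$$
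Here the floor is coordinatewise, and $\Theta$ is the sum of two independent uniform vectors in $[0,1]^{k-j}$. In particular, $\xi_k$ is a constant that is uniform on $[-1,1]$.

The density of $\Theta$ is a product of tent functions. The derivative of a tent function has $L^1$ norm $2$ and total variation $4$. Thus $\xi_j$ has a Lipschitz gradient, and
$$|\xi_j|\le\delta_j,\qquad|\partial_l\xi_j|\le\frac1{10k},\qquad\delta_j|\partial_i\partial_l\xi_j|\le\frac1{100k^2}\quad\text{a.e.}$$

Let $\chi_0$ be the odd $C^1$ function whose derivative is $1$ on $[0,2]$, decreases linearly to $0$ on $[2,4]$, and vanishes afterwards. Define $\chi(y)_l=\delta_l\chi_0(y_l/\delta_l)$. Let $q_l$ satisfy $q_l(0)=q_l'(0)=0$ and $q_l''=\frac1{40}\mathbf 1_{[-4\delta_l,4\delta_l]}$. Put
$$u_j(y)=y_j-\xi_j(\chi(y)),\qquad F(y)=\sum_j\delta_j|u_j(y)|+\sum_lq_l(y_l).$$
For $s\in[-1,1]^k$, let $F_s(y)=\sum_js_j\delta_ju_j(y)+\sum_lq_l(y_l)$, so that $F=\max_sF_s$.

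**Lemma 5.** *The function $F$ is convex and $2$-Lipschitz. Its subgradients at $y$ are the vectors $\nabla F_s(y)$ such that $s_j=\operatorname{sign}u_j(y)$ whenever $u_j(y)\ne0$. For all $s,y,l$,*
$$|\partial_lF_s(y)-s_l\delta_l|\le\delta_l/5.\tag{4}$$
*Moreover, $F$ has a minimizer $y^*\in[-1,1]^k$, and $F(y)-F(y^*)\ge\frac45|y_k-\xi_k|$.*

*Proof.* By the chain rule, each entry of the Hessian of $\delta_ju_j$ has absolute value at most
$$\frac1{100k^2}+\frac1{20k\omega}\le\frac1{80k^2}.$$
Row and column $l$ vanish when $|y_l|>4\delta_l$. On the remaining coordinates, the Hessian of $\sum_js_j\delta_ju_j$ has norm at most $1/80$, while $\sum_lq_l$ contributes $I/40$. Hence each $F_s$ is convex. The subgradient formula is the usual one for a maximum, since $F_s$ is affine in $s$.

Inequality (4) follows from $\sum_{j<l}\delta_j/(10k)\le\delta_l/10$ and $|q_l'|\le\delta_l/10$. It also gives the Lipschitz bound.

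Solve $u_k=0,\dots,u_1=0$ in this order to obtain $y^*$, with $|y_j^*|\le\delta_j$. By (4) and the Poincaré–Miranda theorem, $\nabla F_s(y^*)=0$ for some $s$, and this $s$ has $|s_l|\le1/5$ for all $l$. Since $F_s(y)\ge F_s(y^*)=F(y^*)$, we get
$$F(y)-F(y^*)\ge F(y)-F_s(y)\ge\tfrac45\sum_j\delta_j|u_j(y)|\ge\tfrac45|y_k-\xi_k|.\qquad∎$$

We now pass to $\mathbb R^n$. Set
$$\tau=\frac1{10\omega},\quad A=\operatorname{diag}(\tau,\dots,\tau^k)S,\quad\sigma=\frac{\eta_1\tau^k}K,\quad\nu=\frac{\eta_1}{6B},\quad\varrho=\frac{\sigma\nu}{13B},$$
and define
$$\phi(x)=F(Ax)+\sigma\|x\|,\qquad\tilde\phi(x)=\min_{z\in\nu Z}\phi(x+z),\qquad f(x)=\mathbb E\,\tilde\phi(x+\varrho U),$$
where $U$ is uniform in the unit ball.

All three functions are convex and $3$-Lipschitz, and $|f-\phi|\le3(\nu B+\varrho)\le\eta_1$. We also have $\nabla f(x)=\frac n\varrho\mathbb E[\tilde\phi(x+\varrho U')U']$, with $U'$ uniform on the unit sphere (Flaxman, Kalai, and McMahan 2005). Hence $f$ is $\beta_0$-smooth, with $\beta_0=3n/\varrho$.

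By Lemma 4, $y^*=Ax$ for some $x$ with $\|x\|\le K\tau^{-k}$. Thus $\min\phi\le F(y^*)+\eta_1$. Every $\eta_1$-optimal point $x$ of $f$ therefore has $\phi(x)\le F(y^*)+4\eta_1$. By Lemma 5, it satisfies
$$\|x\|\le R_0:=4\eta_1/\sigma,\qquad|(Ax)_k-\xi_k|\le5\eta_1\le\eta_k.\tag{5}$$

### B.3 What the signs reveal

The *lead* of $y\in\mathbb R^k$ is the pair $(j,\operatorname{sign}u_j(y))$, where $j$ is the least index with $u_j(y)\ne0$. If there is no such index, then $y$ has no lead.

We use the following optimality condition. A point $z\in\nu Z$ attains $\tilde\phi(x)$ if and only if it minimizes $\langle g,\cdot\rangle$ on $\nu Z$ for some $g\in\partial\phi(x+z)$. Every such $g$ belongs to $\partial\tilde\phi(x)$.

Call $x$ *regular* if $\tilde\phi$ is differentiable at $x$ and $x$ lies in none of the sets
$$\{x':u_1(Ax')=\dots=u_{j-1}(Ax')=0\}+E+\nu\sum_{d\in\Gamma\setminus E}\pm d.\tag{6}$$
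Here $2\le j\le k$, the signs are arbitrary, and $E$ is a $\Gamma$-subspace of dimension at most $j-2$. Since $A$ is onto and the equations $u_i=0$ are triangular, the first summand is a Lipschitz image of $\mathbb R^{n-j+1}$. Each of the finitely many sets (6) is thus a Lipschitz image of $\mathbb R^{n-1}$. Almost every $x$ is therefore regular.

**Lemma 6.** *Let $x$ be regular, let $z$ attain $\tilde\phi(x)$, and let $g=\nabla\tilde\phi(x)$. Suppose that $y=A(x+z)$ has a lead. Then:*

1. *$\|\mathrm{Proj}_Eg\|\ge\sigma$ for every $k$-dimensional $\Gamma$-subspace $E$.*
2. *$\phi(x+z')-\phi(x+z)\ge\sigma\|z'-z\|$ for every $z'\in\nu Z$.*
3. *Suppose that a second instance has the same lead at $y$, and that its function $\tilde\phi'$ is differentiable at $x$. Then $\langle\nabla\tilde\phi'(x),d\rangle$ and $\langle g,d\rangle$ have the same sign for every $d\in\Gamma$.*

*Proof.* Call $v\ne0$ *$i$-leading* if $b=Av$ satisfies
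$$b_l=0\ \ (l<i),\qquad|b_l|\le\tau^{l-i}|b_i|\ \ (l>i),\qquad\sigma\|v\|\le\eta_1|b_i|.$$
Lemma 4 supplies such vectors as follows. Let $i\le r\le k$, and let $v\ne0$ lie in an $r$-dimensional $\Gamma$-subspace. If $(Av)_l=0$ for all $l\le r$ other than $i$, then $v$ is $i$-leading.

Consider a vector $\hat g=A^\top\nabla F_s(y)+t$, for any instance, any $s\in[-1,1]^k$, and any $\|t\|\le2\sigma$. We have $\delta_l\tau^{l-i}=10^{i-l}\delta_i$ and $2\eta_1\le\delta_i/10$. By (4), every $i$-leading $v$ therefore satisfies
$$|\langle\hat g,v\rangle-s_i\delta_ib_i|\le\Big(\frac15+\frac65\cdot\frac19+\frac1{10}\Big)\delta_i|b_i|\le\frac12\delta_i|b_i|.\tag{7}$$

Let $(j,s_j)$ be the lead of $y$. By the optimality condition, $g=A^\top\nabla F_s(y)+t_0$, where $s$ has this value of $s_j$ and $t_0$ is a subgradient of $\sigma\|\cdot\|$ at $x+z$.

Every $j$-dimensional $\Gamma$-subspace contains a nonzero $v$ with $(Av)_1=\dots=(Av)_{j-1}=0$. This vector is $j$-leading, so (7) gives
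$$|\langle g,v\rangle|\ge\delta_j|b_j|/2\ge\sigma\|v\|.$$
This proves the first claim. It also shows that
$$E=\operatorname{span}\{d\in\Gamma:\langle g,d\rangle=0\}$$
has dimension at most $j-1$. In $z$, the coefficient of every $d\notin E$ is $\pm\nu$. If $\dim E\le j-2$, then $x$ would lie in one of the sets (6). Hence $\dim E=j-1$.

By Lemma 4, the first $j-1$ coordinates of $Av$ determine $v\in E$. So $E$ has a basis $v^1,\dots,v^{j-1}$ with $(Av^i)_l=\mathbf 1_{l=i}$ for $l<j$. Each $v^i$ is $i$-leading.

Now take a second instance, marked by primes, that has the same lead at $y$. Take also any $t$ with $\|t\|\le\sigma$. Fix $s'_l=\operatorname{sign}u'_l(y)$ for $l\ge j$, and consider
$$g'=A^\top\nabla F'_{s'}(y)+t_0+t$$
as a function of $(s'_1,\dots,s'_{j-1})\in[-1,1]^{j-1}$. Since $u'_i(y)=0$ for $i<j$, we always have $g'\in\partial\phi'(x+z)+t$. By (7), $\langle g',v^i\rangle$ has the sign of $s'_i$ when $|s'_i|=1$. The Poincaré–Miranda theorem gives a choice of $s'$ for which $g'\perp E$.

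For $d\in\Gamma\cap E$, both $\langle g,d\rangle$ and $\langle g',d\rangle$ vanish. For $d\in\Gamma\setminus E$, choose $v\in d+E$ with $(Av)_l=0$ for all $l<j$. This vector is $j$-leading. By (7), the numbers $\langle g,d\rangle=\langle g,v\rangle$ and $\langle g',d\rangle=\langle g',v\rangle$ both have the sign of $s_j(Av)_j$.

Thus $g$ and $g'$ have the same signs on $\Gamma$, and so $z$ minimizes $\langle g',\cdot\rangle$ on $\nu Z$. For $t=0$, the optimality condition gives $g'=\nabla\tilde\phi'(x)$, which proves the third claim.

Finally, take the second instance equal to the first. Then $z$ minimizes $\phi(x+\cdot)+\langle t,\cdot\rangle$ on $\nu Z$ for every $\|t\|\le\sigma$. The choice $t=\sigma(z-z')/\|z-z'\|$ proves the second claim. ∎

We next define simpler oracles. Let $\bar u_l(y)=y_l-\xi_l(y)$. This function is $1.1$-Lipschitz in the maximum norm. Since $|\xi_l|\le\delta_l$, and $\chi$ changes the coordinate $y_l$ only when $|y_l|>2\delta_l$, we have
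$$\operatorname{sign}u_l(y)=\operatorname{sign}\bar u_l(\chi(y)).\tag{8}$$
For a query $y\in\mathbb R^k$, the oracle $\mathcal O_j$ finds the least $J\ge j$ with $|\bar u_J(y)|>\eta_j$. If there is none, it sets $J=k+1$. It returns:

* the index $J$ and, if $J\le k$, the sign of $\bar u_J(y)$;
* the restrictions of $\xi_j,\dots,\xi_{J-1}$ to the box $\{y':\|y'-y\|_\infty\le\eta_j/2\}$.

If $J\le k$, then the sign of $\bar u_J$ is constant on this box.

**Lemma 7.** *Suppose that $\mathcal O_1$ gives the same answer at $\chi(Ax)$ for two instances, and that this answer has $J\le k$. Then $\operatorname{sign}\langle\nabla f(x),d\rangle$ is the same for the two instances, for every $d\in D$.*

*Proof.* Let $\mathcal B$ be the ball of radius $\varrho$ around $x$. For $x'\in\mathcal B$ and $z\in\nu Z$,
$$\|\chi(A(x'+z))-\chi(Ax)\|_\infty\le\varrho+\nu B\le\eta_1/2.$$
By (8), the point $A(x'+z)$ has a lead, and this lead is the same for both instances. By the third claim of Lemma 6, the signs of $\langle\nabla\tilde\phi,d\rangle$ for the two instances agree almost everywhere on $\mathcal B$.

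The number $\langle\nabla f(x),d\rangle$ is the average of $\langle\nabla\tilde\phi,d\rangle$ over $\mathcal B$. It therefore suffices to show that, for a single instance, this function cannot be positive at one regular point of $\mathcal B$ and negative at another.

Suppose that it has opposite signs at regular points $x_1,x_2\in\mathcal B$. Let $z_1,z_2$ attain $\tilde\phi(x_1),\tilde\phi(x_2)$, and let $g=\nabla\tilde\phi(x_1)$. Since $z_2$ is optimal at $x_2$ and $\phi$ is $3$-Lipschitz,
$$\Delta:=\phi(x_1+z_2)-\phi(x_1+z_1)\le6\|x_1-x_2\|\le12\varrho<\sigma\nu/B.$$
Apply Lemma 3 to $z_1/\nu$ and $z_2/\nu$. In its first case $\|z_1-z_2\|\ge\nu$, and the second claim of Lemma 6 gives $\Delta\ge\sigma\nu$. In its second case, the first claim of Lemma 6 and $g\in\partial\phi(x_1+z_1)$ give
$$\sigma\le B\langle g,z_2-z_1\rangle/\nu\le B\Delta/\nu.$$
Both conclusions contradict the bound on $\Delta$. ∎

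### B.4 Each valley multiplies the number of queries

**Lemma 8.** *A randomized algorithm that makes fewer than $M^k$ queries to $\mathcal O_1$ outputs a number within $\eta_k$ of $\xi_k$ with probability at most $1/10$.*

*Proof.* Consider an algorithm that makes $T$ queries to $\mathcal O_j$. Call a query $y$ a *hit* if $|\bar u_j(y)|\le\eta_j$. At each hit, we *expose* all variables $X_j(v)$ with $\|v-y_{>j}/L_j\|_\infty\le3$. These variables determine the restriction of $\xi_j$ that the oracle returns.

The value $\xi_j(y)/\delta_j$ is a convex combination of at most $3^k$ variables, whose indices are within distance $2$ of $y_{>j}/L_j$. Let $v(y)$ be an index of largest weight, chosen by a fixed rule. A hit is *fresh* if $X_j(v(y))$ has not been exposed before.

*Fresh hits are rare.* Let $p=3^k\eta_j/\delta_j=9^{-M}/(10k)$. We claim that
$$\Pr[\text{there are at least }s\text{ fresh hits}]\le3^Tp^s.\tag{9}$$
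Condition on the algorithm's randomness and on $\xi_{j+1},\dots,\xi_k$. Fix a word in $\{+,-,\text{hit}\}^T$. Run the algorithm with its answers about $\bar u_j$ forced to follow this word, and expose the true variables at every forced hit. If the transcript becomes impossible, continue by any fixed rule.

In this run each query is determined by the variables exposed earlier. At a fresh forced hit, $X_j(v(y))$ is still uniform and has weight at least $3^{-k}$. The query is therefore a true hit with conditional probability at most $p$. Whether it is a true hit is determined by the variables exposed at that step. Hence the probability that the first $s$ fresh forced hits exist and are all true hits is at most $p^s$. The real run coincides with the forced run for its own word, so a union bound over the words proves (9).

Taking $s=\lfloor T/(2M)\rfloor+1$ in (9) shows that there are at most $T/(2M)$ fresh hits, except with probability $(9^Mp)^s\le1/(10k)$.

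*Removing one level.* Let $j<k$, and measure the distance between queries by $\|y_{>j}-y'_{>j}\|_\infty$. We simulate the algorithm using $\mathcal O_{j+1}$. The simulator draws $\xi_j$ itself, so it can answer every query that is not a hit. It forwards a hit to $\mathcal O_{j+1}$ only if the hit is more than $\eta_{j+1}/4$ away from all previously forwarded queries.

Every hit $y$ is then within $\eta_{j+1}/4$ of a forwarded query $y^\circ$, possibly $y$ itself. Let $J^\circ$ be the index returned at $y^\circ$. For $j<l<J^\circ$, the answer at $y^\circ$ gives $\xi_l$ on the whole box of radius $\eta_j/2$ around $y$. If $J^\circ\le k$, then $\bar u_{J^\circ}(y)$ has the returned sign, and its absolute value exceeds $\eta_{j+1}/2>\eta_j$. The simulator can thus compute $\mathcal O_j(y)$.

We now count the forwarded queries. A hit that is not fresh is within $5L_j$ of an earlier hit. Starting at a forwarded query, follow such earlier hits until a fresh one is reached. The first $2M$ members of this chain, or all of them if it is shorter, lie within $10ML_j=\eta_{j+1}/8$ of the start.

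The boxes of radius $\eta_{j+1}/8$ around the forwarded queries are disjoint, and each contains a fresh hit or at least $2M$ queries. Except with probability $1/(10k)$, the number of forwarded queries is therefore at most
$$\frac T{2M}+\frac T{2M}=\frac TM.$$
We stop the simulator if it would exceed this number. This yields an algorithm with at most $T/M$ queries to $\mathcal O_{j+1}$, whose success probability is lower by at most $1/(10k)$.

*The last level.* After $k-1$ reductions, the algorithm makes fewer than $M$ queries to $\mathcal O_k$. Append its output as one more query. Success now requires a hit, and the first hit is fresh. By (9), this has probability at most $3^Mp\le1/(10k)$. Adding the $k$ error terms proves the lemma. ∎

**Proof of Theorem 2.** Consider an algorithm that queries the signs of the random function $f$ at fewer than $M^k$ points. We simulate a query $x$ by calling $\mathcal O_1$ at $\chi(Ax)$. If $J\le k$, then Lemma 7 shows that the answer determines all the signs. If $J=k+1$, then the answer contains $\xi_k$, and we output it and stop. If the algorithm finishes with a point $x$, we output $(Ax)_k$. By (5) and Lemma 8, the algorithm finds an $\eta_1$-optimal point with probability at most $1/10$.

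It remains to choose $M$ and rescale. We have $\log\omega=O(M+k)$, $\log B=O(2^k\log N)$, and $\log K=O(k^22^k\log N)$. Since $n\le N$, there is a universal $C_1$ such that
$$\log(n\beta_0R_0^2/\eta_1)\le C_1\big(kM+k^22^k\log N\big).$$
Suppose that $\ell\ge2C_1k^22^k\log N$, and take $M=\lfloor\ell/(2C_1k)\rfloor$. Then $M\ge\max\{1,\ell/(4C_1k)\}$ and $\beta_0R_0^2/\eta_1\le\beta R^2/\varepsilon$. The function
$$\hat f(x)=\frac{\beta R^2}{\beta_0R_0^2}\,f\Big(\frac{R_0}{R}x\Big)$$
is $\beta$-smooth. It is $\beta R$-Lipschitz because $\beta_0R_0\ge3$.

If $x$ is $\varepsilon$-optimal for $\hat f$, then $R_0x/R$ is $\eta_1$-optimal for $f$. By (5), $\hat f\in\mathcal F$. The rescaling preserves the signs of all directional derivatives. The success probability averaged over the instances is thus at most $1/10$, and so it is at most $1/10$ for some instance. ∎

## C Proof of Corollary 1

If $c$ is small enough, the hypotheses force $m$ and $\ell$ to exceed any prescribed constant. Also, $m\le\log\ell<n$.

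For the upper bound, let $C_2\ge1$ be the constant in the dictionary size of Theorem 1. Let $k$ be the least integer with $2^k\ge4C_2\ell/\log N$. Then $k\le m+O(1)$. Since $\log N\ge2\log\ell$ is large, we have $2^k\le\ell$, and hence $k<n$. The dictionary has at most $n\ell N^{1/4}\le N$ directions. Moreover, $C3^{k/2}\le C\ell^{0.8}\le\ell$. The number of queries is therefore at most
$$n^2\ell^{2k+3}\le n^2\ell^{2m+O(1)}.$$

For the lower bound, take $k=\lfloor m-2\log m-C_3\rfloor$ with a large constant $C_3$. Then $2\le k\le n$ and $k^22^k\le2^{-C_3}\ell/\log N$, so Theorem 2 applies. Let $c_1\le1$ be the constant in its query bound. Since $k\le\log\ell$,
$$Q(N)\ge(c_1\ell/k)^k\ge\ell^{\,k-\log(k/c_1)}\ge\ell^{\,m-3\log m-O(1)}.\qquad∎$$
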